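# A Note on the Limits of Low-Pass Filter Conditioning for Valley Current-Mode Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known large-signal criteria for filtered constant on-time valley control treat a first-order filter and fail at high current. This note determines how much a filter of any order can improve them, assuming bottom-switch sensing, no compensation ramp, and operation at every input voltage. A linear filter that works at every load must reach its final step value within the minimum off time. The resulting bound on noise bandwidth is exact, and a second-order filter comes within a factor of 3.25 of it. At finite load, the tradeoff between current and filter speed is found up to a logarithmic factor. For finite-memory filters with a monotone step response, its asymptotic constant is found exactly.

## I. Introduction

A slow current-sense filter rejects interference but distorts the current ramp. Cui and Avestruz [1] gave sufficient conditions under which a first-order filter with time constant $\tau$ yields a continuous static mapping and a globally stable current loop. For valley control, both conditions [1, Theorems 3 and 4] require

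$$d\,I_{\max}<m_2\tau. \tag{1}$$

Here $I_{\max}$ is the largest inductor current, $m_2$ is its falling slope, and $d=e^{-T_{\rm off}^{\min}/\tau}$ is the part of the step response that is unfinished at the minimum off time. The conditions do not involve the rising slope, so they certify all input voltages at once.

It is natural to ask whether a better filter escapes (1). The companion paper [2] identifies a positive-feedback path in valley control and recommends a fast filter. Fang [3] gives exact local bifurcation conditions for a given constant on-time converter. To our knowledge, no necessary condition on speed has been proved across filters of all orders.

For the filter class of Section II, over the same range of input voltages, we prove the following.

1. Period-one operation at every load forces $d\le0$. The noise bandwidth is then at least $1/(2T_{\rm off}^{\min})$, which exceeds half the highest switching frequency (Theorem 1).
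2. At finite load, stability forces an inequality of the form (1), up to the maximum duty ratio, a gain bound, and a logarithmic factor (Theorem 2). Theorem 3 gives the asymptotic constant for nonnegative impulse responses of finite length.
3. The bandwidth bound and the stability constant are attained by globally stabilizing filters. One extra pole and one zero remove $I_{\max}$ from the criterion entirely (Theorems 4 and 5).

The main tool is a sum rule obtained by Möbius inversion over the switching period. Möbius inversion of sampled sums is classical in quadrature [4]. What matters here is that the resulting kernel is nonnegative.

## II. System Description

We use the circuit of [1, Section III]. Write

$$m=m_2,\quad a=T_{\rm on},\quad T_0=T_{\rm off}^{\min},\quad R=a+T_0,\quad D=a/R,\quad \Lambda=I_{\max}/m .$$

Thus $R$ is the minimum period and $D$ is the maximum duty ratio.

From each turn-on instant $t_n$, the current rises with slope $m_1$ for time $a$, and then falls with slope $m$. The filter input is zero during the on interval. During the off interval it is the current plus an interference $w$. The interference is a continuous function of the time since turn-off, is the same in each cycle, and satisfies $|w|\le A$. The instant $t_{n+1}$ is the first $t\ge t_n+R$ at which the filter output is at most the constant command $I_c$.

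A *filter* is a causal impulse response $h$ with $\int h=1$. We assume that $h$ is right-continuous, consists of finitely many $C^1$ pieces, and has no jump after $T_0$, and that $h$ and $h'$ decay exponentially. This includes every stable, strictly proper rational filter with unit dc gain. Define

$$d(t)=\int_t^\infty h,\qquad d=d(T_0),\qquad p(t)=\int_{t-a}^t h,\qquad g(t)=h(t-a)-h(t).$$

The step response is $1-d(t)$, and $p'=-g$ on $[R,\infty)$. The noise bandwidth is $f_N=\int_0^\infty|H(j2\pi f)|^2df=\frac12\int h^2$.

The input voltage sets the steady-state period $T=a(1+m_1/m)$ and the ripple $\Delta=m(T-a)$. An *operating point* is a pair $(T,I_v)$ with $T>R$, valley current $I_v>0$, and peak current $I_p=I_v+\Delta<I_{\max}$.

Put $\delta_n=t_n-nT$. The valley currents obey $i_v[n]-i_v[n-1]=-m(\delta_n-\delta_{n-1})$, so we may choose the time origin to make $i_v[n]=I_v-m\delta_n$. An initial condition is a bounded history $(\delta_j)_{j\le0}$ whose turn-on instants are at least $R$ apart. With $r_k=t_n-t_{n-k}$, the filter output at $t_n$ is

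$$Y(\delta)=\sum_{k\ge0}\int_{r_k}^{r_{k+1}-a}h(r)\big[I_v-m\delta_n+m(r-kT)+w(r_{k+1}-a-r)\big]dr. \tag{2}$$

The period-one waveform $\delta=0$ can be a trajectory only for the command $I_c=Y(0)$, which we use from now on. Each of the following properties is required at *every* operating point.

- The filter *covers* the range if $\delta=0$ is a trajectory when $w=0$. This says that the static mapping skips no current. It follows from the monotonicity condition used for continuity in [1].
- It *stabilizes* the range if that trajectory is also Lyapunov stable in the supremum norm.
- It *globally stabilizes* the range at amplitude $A$ if, for every $|w|\le A$, the waveform $\delta=0$ is a stable trajectory that attracts every trajectory whose current, history included, stays in $[0,I_{\max}]$. This restriction on the current is also assumed in [1].

The following two lemmas are proved in the Appendix.

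**Lemma 1.** For each sequence $\delta$,

$$Y(\delta)-I_c=-mq\,\delta_n+\sum_{k\ge1}\alpha_k(\delta_n-\delta_{n-k}), \tag{3}$$

where the coefficients are evaluated at $\theta\delta$ for some $\theta\in(0,1)$. They are $q=1-\sum_{k\ge1}p(r_k)$ and $\alpha_k=c_k+e_k$, with

$$c_k=(i_v[n-k]+\Delta)\,h(r_k-a)-i_v[n-k]\,h(r_k), \tag{4}$$

$$\sum_k|e_k|\le AV,\qquad V=|h(0)|+\operatorname{Var}_{[0,\infty)}h+2\sum_{k\ge1}\sup_{r\ge kR}|h(r)| .$$

The $\alpha_k$ decay exponentially in $k$, uniformly over bounded past currents.

At $\delta=0$ and $w=0$ we have $c_k=I_pg(kT)+\Delta h(kT)$. Using these coefficients, define

$$\chi(z)=mq-\sum_{k\ge1}c_k(1-z^k).$$

**Lemma 2.** Let $w=0$. If $\delta=0$ is a trajectory, then $\chi(0)\ge0$. If it is also stable, then either $\chi\equiv0$ or $\chi$ has no zero in $|z|<1$. In particular, stability gives $\chi\ge0$ on $[-1,1]$.

## III. Lower Bounds for Constant On-Time Valley Control

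Put

$$G_0(T)=\sum_{k\ge1}g(kT),\qquad G_1(T)=\sum_{k\ge1}k\,g(kT).$$

Let $I_p\uparrow I_{\max}$ in $\chi(0)\ge0$. Coverage then implies

$$\Lambda G_0(T)\le q-(T-a)\sum_{k\ge1}h(kT),\qquad R<T\le\Lambda. \tag{5}$$

We will also use

$$\chi(1)=mq,\qquad \chi'(1)=I_pG_1(T)+\Delta\sum_{k\ge1}k\,h(kT). \tag{6}$$

For a function $f$ of polynomial growth that vanishes below $R$, define

$$\mathcal S_0f(t)=\sum_{k\ge1}\frac{f(t/k)}k,\qquad \mathcal S_1f(t)=\sum_{k\ge1}f(t/k).$$

These operators commute. The substitution $t=kT$ in absolutely convergent integrals gives

$$\int_R^\infty fG_i=\int_R^\infty g\,\mathcal S_if,\qquad i=0,1. \tag{7}$$

### A. Continuity Limit for a General Linear Filter

**Theorem 1.** If a filter covers the range with $I_{\max}=\infty$, then its step response is at least 1 for all $t\ge T_0$. Moreover,

$$f_N\ge\frac1{2T_0}, \tag{8}$$

with equality only for the moving average $h=T_0^{-1}\mathbf 1_{[0,T_0)}$.

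*Proof.* Fix $t_*\ge T_0$ and let $N(t)=\#\{j\ge1:t_*+ja\le t\}$. Then

$$d(t_*)=\sum_{j\ge1}p(t_*+ja)=\int_R^\infty gN .$$

With $\mu$ the Möbius function, define

$$K(t)=\sum_{k\ge1}\frac{\mu(k)}kN(t/k).$$

Since $\sum_{k\mid n}\mu(k)=0$ for $n>1$, we have $\mathcal S_0K=N$. Equation (7) gives the sum rule

$$d(t_*)=\int_R^\infty K(T)\,G_0(T)\,dT. \tag{9}$$

If $t_*+ja\le t/k$, then $t_*+kja\le t$. Hence $N(t/k)\le N(t)/k$, and

$$|K-N|\le N\sum_{k\ge2}k^{-2}=\Big(\frac{\pi^2}6-1\Big)N .$$

Therefore $K\ge0$.

Letting $\Lambda\to\infty$ in (5) gives $G_0(T)\le0$ for all $T>R$. By (9), $d(t_*)\le0$. Finally,

$$1\le\Big(\int_0^{T_0}h\Big)^2\le T_0\int_0^\infty h^2,$$

and equality forces the moving average. ∎

The step response of a rational filter is analytic, so it cannot equal 1 on a half-line. A rational filter that works at all loads must therefore overshoot. This excludes every cascade of first-order low-pass sections.

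Constant off-time peak control has no such limit. There, a first-order filter starts the steady-state on interval below its terminal value. Its slope has the form $m_1+Ce^{-t/\tau}$ and can change sign only from negative to positive. The terminal value is thus first reached at the end of the interval, for every $\tau$ and every load.

### B. Stability Limit at Finite Load

**Theorem 2.** There is an absolute constant $C$ with the following property. Suppose that $\tau\ge R$, $\int|h|\le B$, and $|h(t)|\le(B/R)e^{-t/\tau}$ for $t\ge T_0$. If the filter stabilizes the range and $3mR\le I_{\max}<\infty$, then

$$d\,I_{\max}\le CB\,\frac{m\tau}{D}\,\log^5\frac{I_{\max}}{mR}. \tag{10}$$

*Proof.* Choose the time unit so that $R=1$ and $a=D$. The letter $C$ denotes absolute constants. Put $\lambda=\log\Lambda>1$ and $\ell=2\tau\lambda$. If $\ell>\Lambda$, then (10) follows from $d\le B$. Assume therefore that $\tau\le\ell\le\Lambda$.

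*Step 1: a linear consequence of stability.* Fix an operating point with $T\le\Lambda$. Let $\Phi(s)=\chi(e^{-sT})/m$ and $\rho=1/(2\tau)$. Lemma 2 gives $q\ge0$. Also $q\le B$, because $q$ is the integral of $h$ over the off intervals. From $|c_k|\le4mB\Lambda e^{-kT/\tau}$, the function $\Phi$ is analytic on $|s|\le\rho$, where

$$|\Phi|\le B+16B\Lambda\tau\le M:=17B\Lambda^2 .$$

Suppose that $q>0$. We follow the idea of Landau's lemma [5, Section 3.9]. Write $\Phi=\Pi U$, where $\Pi$ is the Blaschke product of the zeros $s_j$ in $|s|<\rho$. Then $U$ has no zero there, $|U|\le M$, and $|U(0)|\ge q$. Carathéodory's inequality, applied to $\log(M/U)$, gives

$$|U'(0)/U(0)|\le(2/\rho)\log(M/q).$$

Each factor of $\Pi$ has logarithmic derivative $-\bar s_j(|s_j|^{-2}-\rho^{-2})$ at the origin. Its real part is nonnegative, because $\operatorname{Re}s_j\le0$ by Lemma 2. Since $q\log(M/q)$ increases on $(0,B]$,

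$$T\chi'(1)/m=-\Phi'(0)\le4\tau q\log(M/q)\le20B\tau\lambda .$$

If $q=0$, then $\chi\ge0$ on $[0,1]$ gives $\chi'(1)\le0$, so the final bound still holds.

Put $Q(T)=T\sum_kk|h(kT)|$. Using (5) and (6), and letting $I_p\uparrow I_{\max}$, we obtain

$$\Lambda G_0\le B+Q,\qquad \Lambda G_1\le\frac{20B\tau\lambda}T+Q,\qquad 1<T\le\Lambda. \tag{11}$$

Since $e^{-\ell/\tau}=\Lambda^{-2}$, we also have

$$\int_1^\infty Q\le\int_1^\infty t(1+\log t)|h|\,dt\le B\ell(1+\lambda)+B\int_\ell^\infty t^2e^{-t/\tau}dt\le CB\tau\lambda^2. \tag{12}$$

*Step 2: moving the linear growth of $K$ onto $G_1$.* Take $t_*=T_0$ in the definitions of $N$ and $K$. Then $0\le t-aN(t)\le\min\{1,t\}$ for $t\ge0$. With $\kappa=\sum_k\mu(k)/k^2=6/\pi^2$, it follows that

$$|aK(t)-\kappa t|\le\sum_k\frac{\min\{1,t/k\}}k\le3+\log t,\qquad t\ge1. \tag{13}$$

Let $u_0>1$ solve $\kappa u_0=3+\log u_0$. Define

$$F(t)=\int_{u_0}^t\frac{2+\log u}u\,du\quad(t\ge u_0),\qquad F(t)=0\quad(t<u_0).$$

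For $t\ge u_0$,

$$\mathcal S_1F(t)=\int_{u_0}^t\Big\lfloor\frac tu\Big\rfloor dF(u),\qquad \int_{u_0}^t\frac tu\,dF(u)=\kappa t-3-\log t .$$

The second integral exceeds the first by an amount between $0$ and $F(t)$. Set $\psi=aK-\mathcal S_1F$ and $\phi=\mathcal S_0F$. Using (13), together with $K\ge0$ below $u_0$, we find for $t\ge1$ that

$$0\le\psi(t)\le C(1+\log t)^2,\qquad 0\le\phi(t)\le C(1+\log t)^3 .$$

The operators commute, so $\mathcal S_0\psi+\mathcal S_1\phi=aN$. By (7),

$$a\,d=\int_1^\infty(\psi G_0+\phi G_1)\,dT. \tag{14}$$

*Step 3: integration.* Both weights are nonnegative. By (11) and (12), the part of (14) over $[1,\ell]$ is at most $CB\tau\lambda^5/\Lambda$.

For $T\ge\ell$ we have $|G_0|+|G_1|\le CBe^{-T/\tau}$ and $\psi+\phi\le CT$. The remaining part is therefore at most $CB\tau\ell\Lambda^{-2}\le CB\tau/\Lambda$. Adding the two parts gives (10). ∎

For fixed $B$ and $d>0$, the decay time of the filter must therefore grow almost in proportion to the load.

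Step 1 also restricts filters designed for a limited range of input voltages. Suppose the loop is stable at all loads, but only for $T\in[T_1,T_2]$. Letting $\Lambda\to\infty$ in (11) gives $q'(T)=G_1(T)\le0$ on that interval. Now $q(T)$ is the turn-on value of the filtered off-interval indicator, whose mean $1-a/T$ increases with $T$. At one end of the interval, this waveform must deviate from its mean by at least $\frac12(a/T_1-a/T_2)$. No such filter can reduce its ripple amplitude below half the width of the duty-ratio range.

### C. Filters with a Monotone Step Response

**Theorem 3.** Suppose that $h\ge0$ and $h(t)=0$ for $t\ge L$. Put $\ell=L+a$ and assume $\ell\le\Lambda<\infty$.

(a) If the filter covers the range, then $d\,I_{\max}\le\big(\tfrac3{\pi^2}+o(1)\big)\,m\ell^2/a$.

(b) If it stabilizes the range, then $d\,I_{\max}\le\big(\tfrac12+o(1)\big)\,m\ell/D$.

The terms $o(1)$ depend only on $\ell/R$ and vanish as $\ell/R\to\infty$.

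*Proof.* Take $R=1$. Both $G_0$ and $G_1$ vanish for $T\ge\ell$. Since $h\ge0$, we have $q\le1$, and (5) gives $G_0\le1/\Lambda$ for all $T>1$. Part (a) follows from (9), $K\ge0$, and (13).

For (b), $\chi$ is a polynomial of degree at most $\ell/T$. Unless $\chi\equiv0$, its zeros satisfy $|z_j|\ge1$. For $0<z<1$, the classical estimate $\operatorname{Re}\,(1-z_j/z)^{-1}\le\frac12$ gives $z\chi'(z)\le\ell\chi(z)/(2T)$. Letting $z\uparrow1$ and using (6),

$$G_1(T)\le\frac\ell{2T\Lambda},\qquad T>1. \tag{15}$$

Define

$$J=\int_1^\infty p,\qquad P_0(T)=\sum_k\frac{p(kT)}k,\qquad P_1(T)=\sum_kp(kT),$$

so that $P_i'=-G_i$. We have $P_0\ge0$, $P_0'\ge-1/\Lambda$, and $\int_1^\infty P_0\le J\sum_kk^{-2}\le2J$. Hence $\Lambda P_0(T)^2/2\le2J$, and

$$0\le p(T)\le P_0(T)\le p_*:=2\sqrt{J/\Lambda},\qquad T\ge1 .$$

For $1\le u<v$,

$$\int_u^vP_1\frac{dT}T=\int_1^\ell\frac{p(t)}t\,\#\{k:t/v\le k\le t/u\}\,dt .$$

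This differs from $(1/u-1/v)J$ by at most $p_*\log\ell$.

By (15), $P_1(T)-P_1(e^\theta T)\le\theta\ell/(2\Lambda)$ for $\theta>0$. Integrating against $dT/T$ over $[1,e^\theta]$ gives

$$(1-e^{-\theta})^2J\le\frac{\theta^2\ell}{2\Lambda}+2p_*\log\ell .$$

In terms of $x=2\Lambda J/\ell$, this reads

$$(1-e^{-\theta})^2x\le\theta^2+2\sqrt{8x/\ell}\,\log\ell .$$

The choice $\theta=\ell^{-1/6}$ yields $x\le1+o(1)$, and hence $p_*=o(\ell/\Lambda)$. Finally,

$$J=\int_{T_0}^\infty h(t)\min\{t-T_0,a\}\,dt\ge a\,(d-p(1)).$$

Thus $a\,d\le J+p_*\le(1+o(1))\,\ell/(2\Lambda)$. ∎

## IV. Filters That Attain the Bounds

The constructions use a diagonal-dominance argument that accounts for the minimum off time.

**Lemma 3.** Let $\eta>0$. Suppose that at step $n$ of a trajectory the coefficients in (3) satisfy

$$2\sum_k\max\{\alpha_k,0\}\le mq-\eta. \tag{16}$$

Then $|\delta_n|\le\sup_{j<n}|\delta_j|$. If (16) holds for all large $n$, then $\delta_n\to0$.

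*Proof.* Condition (16) gives $mq-\sum\alpha_k\ge\eta+\sum|\alpha_k|$. At $t_n$ we have $Y\le I_c$, and either $Y=I_c$ or $t_n=t_{n-1}+R$. By (3),

$$-v_n\le\delta_n\le\max\{v_n,\ \delta_{n-1}-(T-R)\},\qquad v_n=\frac{\sum|\alpha_k||\delta_{n-k}|}{\eta+\sum|\alpha_k|}.$$

This proves the first claim.

If (16) holds for all large $n$, the trajectory is bounded. The $|\alpha_k|$ then have a common summable majorant, with sum $\Sigma$. The number $\bar\delta=\limsup|\delta_n|$ satisfies

$$\bar\delta\le\max\Big\{\frac\Sigma{\eta+\Sigma}\,\bar\delta,\ \bar\delta-(T-R)\Big\},$$

so $\bar\delta=0$. ∎

### A. Load-Independent Filters

**Theorem 4.** If $h$ is nondecreasing on $[T_0,\infty)$ and $2AV<m$, then the filter globally stabilizes the range at amplitude $A$ with $I_{\max}=\infty$. In particular:

(a) The moving average does so for $A<mT_0/4$, and it attains (8).

(b) The second-order filter

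$$H(s)=\frac{1+3sT_0/8}{(1+sT_0/4)^2}$$

does so for $A\le mT_0/25$, with $f_N=3.25/(2T_0)$.

(c) For each $A<mT_0/4$, rational filters do so with $f_N$ arbitrarily close to $1/(2T_0)$.

*Proof.* Since $h$ tends to zero, $h\le0$ on $[T_0,\infty)$. Hence $q\ge1$. If the past valley currents are nonnegative for $\delta$, they are also nonnegative for $\theta\delta$. By (4),

$$c_k=i_v[n-k]\,g(r_k)+\Delta h(r_k-a)\le0 .$$

Thus (16) holds with $\eta=m-2AV$. Applying Lemma 3 to the zero history shows that $\delta=0$ is a trajectory. Applying it inductively to small histories gives stability. Its second claim gives attraction.

For (a), $V=2/T_0$.

For (b), $h=(2/T_0)(3-x)e^{-x}$ with $x=4t/T_0$, and this increases for $x\ge4$. Direct calculation gives $\int h^2=13/(4T_0)$ and

$$T_0V\le12+4e^{-4}+4\sum_{k\ge1}(4k-3)e^{-4k}<12.2 .$$

For (c), let $h_0$ be smooth and nonincreasing, equal to $1/T_0$ on $[0,T_0-\varepsilon]$, and zero on $[T_0,\infty)$. By the Weierstrass theorem, some polynomial $P$ satisfies $0\le P(e^{-t})-e^th_0'(t)\le\varepsilon$ for all $t\ge0$. Put

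$$h(t)=-\int_t^\infty e^{-u}P(e^{-u})\,du .$$

This impulse response has a rational transform and is nondecreasing on $[T_0,\infty)$. Both $|h-h_0|$ and $|h'-h_0'|$ are at most $\varepsilon e^{-t}$. After normalizing the dc gain, $V\to2/T_0$ and $f_N\to1/(2T_0)$ as $\varepsilon\to0$. ∎

The filter in (b) overshoots by $e^{-3}/2$, about 2.5%. By Theorem 1, neither the overshoot nor the second pole can be dispensed with in a load-independent rational filter.

### B. Extremal Filters at Finite Load

**Theorem 5.** Fix $a$, $T_0$ and $\varepsilon\in(0,1)$. Let $w=0$ and $\ell=L+a$. There are filters with $h\ge0$ and $h(t)=0$ for $t\ge L$ as follows.

(a) For all large $\ell$, and all $\Lambda$ sufficiently large in terms of $\ell$, a filter with $d\,I_{\max}=(1-\varepsilon)\,m\ell^2/(4a)$ covers the range.

(b) Whenever $\ell/R$ and $\Lambda/\ell$ are sufficiently large, a filter with $d\,I_{\max}=(1-\varepsilon)\,m\ell/(2D)$ globally stabilizes the range.

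*Proof.* Take $h=(1-d)/T_0$ on $[0,T_0)$. On $[T_0,L]$ use a nonnegative tail of mass $d$ and maximum $\beta$, specified below. In both regimes $d\to0$. Put $E=d\Lambda/(1-d)$.

Suppose that all past valley and peak currents lie in $[0,I_{\max}]$. The first piece of $h$ contributes $-(1-d)m\delta_n$ to $Y-I_c$. The tail contributes at most $dI_{\max}$. It contributes at least $-dI_{\max}$ when $\delta_n\le0$, because the present current is then positive. The switching rule therefore gives

$$-E\le\delta_n\le\max\{E,\ \delta_{n-1}-(T-R)\}. \tag{17}$$

Small histories thus produce $|\delta_n|\le E$. Every trajectory that stays in the current range also satisfies $|\delta_n|\le E$ for all large $n$.

Only indices with $r_k<\ell$ contribute to (3), and these have $k<\ell/R$. Suppose that $|\delta_j|\le E$ for $n-\ell/R\le j\le n$. Then $r_k\ge kT-2E$ for the contributing indices, also at $\theta\delta$. There are thus at most $(\ell+2E)/T$ of them, and

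$$\Delta\sum_kh(r_k)\le m\beta(\ell+2E). \tag{18}$$

*(a)* Use the tail $\gamma\min\{t-T_0,L-t\}$. Its mass is $d=\gamma(L-T_0)^2/4$, so $\Lambda\gamma a\le1-\varepsilon/2$ for large $\ell$.

Start from the zero history. Since $Y(0)=I_c$, the next turn-on has $\delta_n\le0$, and (17) gives $\delta_n\ge-E$. For $0\le x\le a$, the points $r_k-x$ then comprise all positive terms of an arithmetic progression with step $T$. For almost every $x$, the numbers of these points in the two halves of $[T_0,L]$ differ by at most one. Therefore

$$\sum_kg(r_k)=-\int_0^a\sum_kh'(r_k-x)\,dx\le\gamma a .$$

As $\Lambda\to\infty$ with $\ell$ fixed, $E$ stays bounded, $\beta\to0$, and $q\ge1-d\to1$. By (4) and (18), $\sum c_k<mq$ for large $\Lambda$, uniformly over operating points. Equation (3) and $Y\le I_c$ now force $\delta_n=0$.

*(b)* Use the tail $\beta\min\{1,(L-t)/W\}$ with $W=\sqrt{\ell R}$. Its mass is $d=\beta(L-T_0-W/2)$, so $2D\Lambda\beta\to1-\varepsilon$.

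On $[R,\infty)$ we have $0\le g\le\beta a/W$, and $g$ vanishes outside an interval of length $W+a$. That interval contains at most $W/R+2$ of the $r_k$. Thus all $c_k\ge0$, and by (18),

$$\frac2m\sum_kc_k\le2D\Lambda\beta\Big(1+\frac{2R}W\Big)+2\beta(\ell+2E).$$

The right side tends to $1-\varepsilon$, because $E=O(\ell)$ and $\beta=O(1/\Lambda)$. Since $q\ge1-d\to1$, condition (16) holds with $\eta=m\varepsilon/2$. By (17), it holds at every step from a small history, and eventually on every trajectory that stays in the current range. Lemma 3 completes the proof. ∎

Part (b) shows that the constant $\frac12$ in Theorem 3(b) is exact. The same filter satisfies the hypotheses of Theorem 2 with $B=1$ and $\tau=\ell$. Hence the dependence of (10) on $m\tau/D$ is optimal up to the logarithmic factor.

## V. Conclusion

For constant on-time valley control with bottom-switch sensing over the full range of input voltages, this note establishes three limits:

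1. The least noise bandwidth of a load-independent filter is exactly $1/(2T_{\rm off}^{\min})$.
2. For exponentially decaying filters of any order with a fixed gain bound, stability limits $dI_{\max}$ to the order $m_2\tau/D$, up to a logarithmic factor.
3. For nonnegative filters of length $L$, the limit is asymptotically $m_2L/(2D)$ when $R\ll L\ll I_{\max}/m_2$. Coverage alone permits the larger order $m_2L^2/T_{\rm on}$ at high current.

We have not determined the true logarithmic factor in (10), or the coverage constant between $1/4$ and $3/\pi^2$. Compensation ramps and filters that hold their state during the on interval lie outside the model.

## Appendix: Linearized Model of the Valley Current Loop

### A. Proof of Lemma 1

Regard (2) as a function of $\delta_n$ and $r_1,r_2,\dots$. Every integration limit other than $r_0=0$ is at least $T_0$, where $h$ is continuous. Each term is therefore continuously differentiable.

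The derivative in $\delta_n$ is $-mq$. The derivative in $r_k$ is $c_k+e_k$, where $c_k$ is given by (4) and

$$e_k=h(r_{k-1})\,w(r_k-a-r_{k-1})-h(r_k)\,w(r_{k+1}-a-r_k)+\int_{(r_{k-1},\,r_k-a]}w(r_k-a-r)\,dh(r).$$

Summing gives $\sum|e_k|\le AV$.

The segment from $0$ to $\delta$ keeps the turn-on instants at least $R$ apart. Along it, $r_k\ge kR$ gives exponential decay of the coefficients and justifies termwise differentiation. Since $r_k=kT+\delta_n-\delta_{n-k}$, the mean value theorem gives (3). ∎

### B. Proof of Lemma 2

Write $\chi(z)=\sum_{k\ge0}\chi_kz^k$. Now viewing $Y$ as a function of the $\delta_j$, we have $\chi_k=-\partial Y/\partial\delta_{n-k}$ at $\delta=0$. Since $T>R$, the output on a period-one trajectory exceeds $I_c$ just before turn-on. Hence $\chi_0\ge0$.

Suppose the trajectory is stable, $\chi\not\equiv0$, and $\chi(z_0)=0$ with $|z_0|<1$. Choose $\rho\in(|z_0|,1)$ such that $\gamma=\min_{|z|=\rho}|\chi|>0$.

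Start from $\delta_0=\sigma\ne0$ and $\delta_j=0$ for $j<0$. For small $\sigma$, stability keeps every period longer than $R$, so $Y=I_c$ at each $n\ge1$. By (3),

$$\xi_n:=\sum_{k\ge0}\chi_k\delta_{n-k}\quad\text{satisfies}\quad|\xi_n|\le\sum_{k\ge0}\eta_k|\delta_{n-k}|.$$

Here $\eta_k$ is the largest change of $\partial Y/\partial\delta_{n-k}$ from its value at $0$ over the ball of radius $\sup_j|\delta_j|$. By stability and dominated convergence, $\eta=\sum_k\eta_k\to0$ as $\sigma\to0$.

The series $X(z)=\sum_{n\ge0}\delta_nz^n$ and $\Xi(z)=\sum_{n\ge1}\xi_nz^n$ converge in the unit disk, and

$$\chi X=\chi_0\sigma+\Xi .$$

Let $\|\cdot\|$ be the root mean square on $|z|=\rho$. Parseval's identity and Young's inequality give $\|\Xi\|\le\eta\|X\|$. Therefore $(\gamma-\eta)\|X\|\le|\chi_0\sigma|$. Since $X\not\equiv0$, this forces $\chi_0\ne0$ once $\eta<\gamma$.

Evaluating at $z_0$ and using the Cauchy–Schwarz inequality,

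$$|\chi_0\sigma|=|\Xi(z_0)|\le\Big(1-\frac{|z_0|^2}{\rho^2}\Big)^{-1/2}\frac\eta{\gamma-\eta}\,|\chi_0\sigma| .$$

This is impossible for small $\sigma$. ∎

## References

[1] X. Cui and A.-T. Avestruz, "A note on low-pass filter conditioning for current-mode control," arXiv:2206.06997, 2022.

[2] X. Cui and A.-T. Avestruz, "Overcoming high frequency limitations of current-mode control using a control conditioning approach – Part II: Implementation and hardware," arXiv:2206.10523, 2022.

[3] C.-C. Fang, "Bifurcation boundary conditions for switching DC-DC converters under constant on-time control," arXiv:1202.4534, 2012.

[4] P. L. Butzer, G. Schmeisser, and R. L. Stens, "The distance between the general Poisson summation formula and that for bandlimited functions; applications to quadrature formulae," arXiv:1605.01308, 2016.

[5] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.
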